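# How many generic signals can be estimated below the detection limit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copies of $K$ signals of length $L$ occur at unknown locations in a long sequence, in white Gaussian noise of known variance $\sigma^2$. The copies are well separated, have positive density and carry independent labels. Counting the usual autocorrelations of order at most three limits $K$ to about $L/2$. We show that longer lags double this number. For fixed $K\le L$, generic signals can be estimated from $N\gg\sigma^6$ samples, whatever the locations are. This is sharp: for $K\ge L+1$ there are location models in which every estimator needs $N\gg\sigma^8$. For $L\ge9$ we determine the exponent of $\sigma$ for every $K\ge2$, except for at most one value of $K$ at each later jump. We also recover order $L^{2/3}$ generic signals from exact autocorrelations of order at most three, using only linear algebra.

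## 1 Introduction

This paper concerns the estimation of signals $x_1,\dots,x_K\in\mathbb R^L$ that occur many times in a noisy sequence of length $N$. When the noise level $\sigma$ is high, the individual occurrences cannot be located. Bendory [8] observed that the signals may still be estimated, because the first three autocorrelations of the data reveal a mixture of those of the signals once $N\gg\sigma^6$. We ask how large $K$ can be at this sample size, for any estimator.

The manuscript [8] leaves this question unsettled. Its successor [9, Section 4.3] counts the autocorrelations with lags smaller than $L$ and obtains the bound $K\le L(L+5)/(2(L+1))\approx L/2$. The experiments in [9] succeed up to about $K=\sqrt L$. Longer lags are not used there. They involve distinct occurrences, and so depend on the unknown locations.

We show that these lags carry new information. Suppose that two factors of a triple product fall in one occurrence and the third falls in a later one. The later occurrence then acts as a reference for the position within the first. Its average profile can be read from the data, and a linear system yields the entire second moment matrix of the signals, as if the occurrences had been aligned. In general, order $d$ reveals all aligned moments of degree less than $d$, in addition to the mixed autocorrelation of order $d$. These are

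$$D_d=\binom{L+d-1}{d-1}+\binom{L+d-2}{d-1}-1 \tag{1.1}$$

numbers. In particular, $D_2=2L$ and $D_3=L(L+2)$. There are $K(L+1)$ unknowns: the signals and their densities.

For generic signals with well-separated, independently labeled occurrences of positive density, we prove the following.

- If $K\le L$, order three achieves mean squared error $O(\sigma^6/N)$. If $d\ge4$, $L\ge9$ and $K(L+1)\le D_d-L+1$, order $d$ achieves $O(\sigma^{2d}/N)$ (Theorem 3.4).
- If $K(L+1)>D_d$, every estimator needs $N\gg\sigma^{2d+2}$. The locations in this lower bound come from a stationary version of the sequential placement rule of [8], with random deletions (Theorem 4.1).
- If $K\le\lfloor (L/3)^{1/3}\rfloor^2$, linear algebra recovers the signals from exact autocorrelations of order at most three (Propositions 3.2 and 3.3).

For example, when $L=10$ the count in [9] allows at most six signals. The sample complexity, in the sense of Section 2, is as follows.

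| Number of signals | 2 to 10 | 11 to 45 | 46 to 155 |
|---|---|---|---|
| Sample complexity | $\sigma^6$ | $\sigma^8$ | $\sigma^{10}$ |

Section 2 sets up the model and reviews related work. Section 3 constructs the estimator, and Section 4 proves the lower bound.

## 2 Model

Let $L\ge2$, and extend each $x_i$ by zero outside $\{0,\dots,L-1\}$. The support signal $s\in\{0,1\}^{\mathbb Z}$ is *separated*, meaning that

$$s[t]=s[t']=1,\ t\ne t'\quad\Longrightarrow\quad |t-t'|\ge 2L-1. \tag{2.1}$$

Let $X$ equal $x_i$ with probability $\pi_i>0$, and let $X_t$, $t\in\mathbb Z$, be independent copies of $X$. We observe

$$y[n]=z[n]+\varepsilon[n],\qquad z[n]=\sum_t s[t]X_t[n-t],\qquad 0\le n<N, \tag{2.2}$$

where the $\varepsilon[n]$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma\ge1$. The support, labels and noise are independent. Up to boundary conventions, this is the well-separated model of [9]. The placement rule in [8] is written with distance $L$, but its autocorrelation identities require (2.1).

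Put $M=\sum_{0\le t<N}s[t]$ and $\rho=M/N$. The estimator knows $K$, $L$, $\sigma$, a bound $B>\max_i\|x_i\|$ and a lower bound $\rho_0>0$ on the density. It does not know $\pi$, $M$ or the law of $s$. Its error is

$$\operatorname{dist}(\hat x,x)=\min_{\text{permutations }\varpi}\ \max_i\|\hat x_{\varpi(i)}-x_i\|.$$

A property is *generic* if it holds outside a proper algebraic subset of the parameters $(\pi,x)$. Constants may depend on all fixed parameters, including $(\pi,x)$, but never on $N$ or $\sigma$.

Call a law of $s$ *admissible* if it satisfies (2.1) and $\mathbb P(\rho\ge\rho_0)\to1$ as $N\to\infty$. A length $N=N(\sigma)$ is *sufficient* if there are an estimator and a generic set of parameters on which the error tends to zero in probability as $\sigma\to\infty$, under every admissible law. The *sample complexity is $\sigma^{2d}$* if $N$ is sufficient exactly when $N/\sigma^{2d}\to\infty$.

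Products of neighboring occurrences have appeared before for $K=1$. Lan et al. [14] fit them to dispense with (2.1), and they enter the patch moments of Abraham et al. [2]. The factorization of such products under independent labels is familiar, at second order, from scattering theory [13]. Our use of them is close in spirit to [1], where a nonuniform shift distribution lowers the order needed for multireference alignment.

For independent observations, matching moments gives lower bounds [5, 7]. For (2.2), the approach of [6] is to reveal the locations and so reduce to independent observations. That approach cannot find the threshold $K=L$: aligned third moments identify roughly $L^2/6$ generic signals [12]. We therefore work directly with the law of the whole sequence.

## 3 Autocorrelation analysis

The estimator first extracts moments of the signals from the data and then inverts them. We begin with the inversion.

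A *pattern of order $k$* is an integer tuple $\ell=(\ell_0,\dots,\ell_{k-1})$ with $0=\ell_0\le\dots\le\ell_{k-1}\le L-1$. The corresponding autocorrelation of a signal is

$$a_x[\ell]=\sum_{i=0}^{L-1}\prod_{j=0}^{k-1}x[i+\ell_j].$$

Let $\phi_d(x)$ list all monomials in the entries of $x$ of degrees $1,\dots,d-1$, followed by all $a_x[\ell]$ of order $d$. Its $D_d$ components are linearly independent, since no two share a monomial. For weights $w_1,\dots,w_K$, define

$$\Phi_d(w,x)=\sum_{i=1}^K w_i\,\phi_d(x_i).$$

Our condition on the number of signals is

$$d\ge3,\qquad K(L+1)\le D_d-L+1,\qquad\text{and } L\ge9\text{ if }d\ge4. \tag{3.1}$$

For $d=3$, this says exactly that $K\le L$.

**Proposition 3.1.** *Assume (3.1). For generic $(\pi,x)$, the differential of $\Phi_d$ in all $K(L+1)$ variables is injective at $(\pi,x)$. Moreover, every solution of $\Phi_d(w',x')=\Phi_d(\pi,x)$ is a relabeling of $(\pi,x)$.*

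*Proof.* See Appendix A. □

For fewer signals, the inversion is explicit.

**Proposition 3.2.** *Let $r$ be an integer with $K\le r^2$ and $3r^3\le L$. Generic signals and their positive weights can be recovered from the exact value of $\Phi_3(w,x)$ by solving linear systems of size polynomial in $L$ and computing two symmetric eigendecompositions. The procedure uses one Gaussian random vector and succeeds almost surely.*

*Proof.* The data include $\Sigma=\sum_iw_ix_ix_i^{\mathsf T}$, whose range is $U=\operatorname{span}(x_1,\dots,x_K)$. They also include $\mathcal A(T)$, where

$$T=\sum_iw_ix_i^{\otimes3}\in\operatorname{Sym}^3U,\qquad \mathcal A(T)[\ell_1,\ell_2]=\sum_nT[n,n+\ell_1,n+\ell_2].$$

By symmetry, $\mathcal A(T)$ is known for all integer lags. We claim that $\mathcal A$ is generically injective on $\operatorname{Sym}^3U$.

Let $\mathbf X$ have columns $x_i$. Injectivity of $S\mapsto\mathcal A(\mathbf X^{\otimes3}S)$ on symmetric $K\times K\times K$ tensors is the nonvanishing of some minor. It therefore suffices to find one complex $\mathbf X$ for which this map is injective.

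Put $v(\zeta)=\mathbf X^{\mathsf T}(1,\zeta,\dots,\zeta^{L-1})^{\mathsf T}$. If $\mathcal A(\mathbf X^{\otimes3}S)=0$, then summing against $\zeta_2^{\ell_1}\zeta_3^{\ell_2}$ gives

$$S\big(v(\zeta_1),v(\zeta_2),v(\zeta_3)\big)=0\qquad\text{whenever }\zeta_1\zeta_2\zeta_3=1. \tag{3.2}$$

Let $\omega$ be a primitive root of unity of order $r^3$. Write residues modulo $r^3$ in base $r$, as $a=a_0+a_1r+a_2r^2$. Choose a surjection $\chi:\{0,\dots,r-1\}^2\to\{1,\dots,K\}$. Since $3r^3\le L$, interpolation provides $\mathbf X$ such that, for all residues $a,b,c$,

$$v(\omega^a)=e_{\chi(a_0,a_1)},\qquad v(2\omega^b)=e_{\chi(b_1,b_2)},\qquad v(\omega^{-c}/2)=e_{\chi(c_0,c_2)}.$$

The six displayed digits can be prescribed freely subject to $c=a+b$: choose $b_0$ to obtain $c_0$, and then $a_2$ to obtain $c_2$. Hence (3.2) forces every entry of $S$ to vanish. This proves the claim, so a linear system determines $T$.

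The rest is the standard whitening procedure [4]. Factor $\Sigma=WW^{\mathsf T}$ with $W\in\mathbb R^{L\times K}$. The vectors $o_i=\sqrt{w_i}\,W^\dagger x_i$ are orthonormal, and

$$\tilde T=(W^\dagger)^{\otimes3}T=\sum_iw_i^{-1/2}o_i^{\otimes3}.$$

Contracting $\tilde T$ with a Gaussian vector gives a symmetric matrix with eigenvectors $\pm o_i$ and almost surely distinct eigenvalues. The identity $\tilde T(o_i,o_i,o_i)=w_i^{-1/2}$ fixes the signs and weights. Finally, $x_i=Wo_i/\sqrt{w_i}$. □

We now extract $\Phi_d$ from the data. For a tuple $\ell$ of nonnegative lags with $\ell_0=0$, possibly exceeding $L-1$, let

$$a_y[\ell]=\frac1N\sum_{n=0}^{N-1-\max\ell}\ {:}\prod_jy[n+\ell_j]{:}\,.$$

The colons mean that each power $y[n]^k$ is replaced by $\sigma^k\mathrm{He}_k(y[n]/\sigma)$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. The expectation of each summand over the noise is then $\prod_jz[n+\ell_j]$.

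Set $g_*=\lceil2/\rho_0\rceil$ and $J=g_*+2L$. Let the vector $\mathbf a_y$ collect

- $a_y[\ell]$ for the patterns of order at most $d$;
- $a_y[\ell,n]$ for the patterns of order at most $d-1$, with one more lag $L\le n\le J$ appended.

Fix $s$, and define

$$m_\ell[i]=\rho\,\mathbb E\prod_jX[i+\ell_j],\qquad p[g]=\frac1M\sum_{0\le t<N}s[t]s[t+g],\qquad q[j]=\sum_{g\ge2L-1}p[g]\,\mathbb EX[j-g].$$

The $m_\ell[i]$, $0\le i<L$, are the aligned moments. The sequence $q$ is the average profile of the occurrences that follow a given one. Let $\bar{\mathbf a}$ be indexed like $\mathbf a_y$, with entries

$$\bar a[\ell]=\sum_{i=0}^{L-1}m_\ell[i],\qquad \bar a[\ell,n]=\sum_{i=0}^{L-1}m_\ell[i]\,q[n+i]. \tag{3.3}$$

**Proposition 3.3.** *Let $d\ge3$, and suppose that $\mathbb EX\ne0$ and $\mathbb E\,X[0]X[L-1]\ne0$. There are $C,\delta>0$ and an explicit map $\Psi$, not depending on $(\pi,x)$ or $s$, such that for every separated $s$ with $M\ge\max(4,\rho_0N)$:*

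1. *$\mathbb E\|\mathbf a_y-\bar{\mathbf a}\|^2\le C\sigma^{2d}/N$;*
2. *$\|\Psi(\mathbf a)-\Phi_d(\rho\pi,x)\|\le C\|\mathbf a-\bar{\mathbf a}\|$ whenever $\|\mathbf a-\bar{\mathbf a}\|\le\delta$.*

*The constants may depend on $(\pi,x)$ but not on $s$. Evaluating $\Psi$ requires only divisions and linear least squares.*

*Proof.* Entries of distinct occurrences are at distance at least $L$. Thus a product along a pattern vanishes unless all its factors lie in one occurrence. If that occurrence starts at $t$ and the first factor is at $t+i$, the product equals $\prod_jX_t[i+\ell_j]$.

For $n\ge L$, the extra factor $z[t+i+n]$ depends only on labels at sites after $t$, so it is independent of $X_t$. Its expectation, averaged over the $M$ starting points, is $q[n+i]$. Only boundedly many terms are affected by the ends of the sequence, and so $\mathbb E\mathbf a_y=\bar{\mathbf a}+O(1/N)$.

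Each summand in $\mathbf a_y$ has second moment $O(\sigma^{2d})$. Summands more than $J+L$ apart are independent. This proves the first assertion.

For the second, use the endpoints of the signal as in [8, Proposition 3.1]. For the pattern $\ell^*=(0,L-1)$, only $m_{\ell^*}[0]$ is nonzero. Therefore (3.3) gives

$$q[n]=\frac{\bar a[\ell^*,n]}{\bar a[\ell^*]},\qquad L\le n\le J. \tag{3.4}$$

Form the matrix $H[n,i]=q[n+i]$ for $L\le n<g_*+L$ and $0\le i<L$. We show that it has full column rank.

Consider the $M-1$ gaps between consecutive starting points in $[0,N)$. At most $N/g_*\le M/2$ of them exceed $g_*$. Since $M\ge4$,

$$\sum_{2L-1\le g\le g_*}p[g]\ge\tfrac14. \tag{3.5}$$

Together with $\mathbb EX\ne0$, this shows that the first nonzero entry of the convolution $q$ has an index $j_0\in[2L-1,\,g_*+L-1]$. Rows $j_0-L+1,\dots,j_0$ of $H$ form an antitriangular matrix with $q[j_0]$ on its antidiagonal. Thus $H$ has full column rank, and

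$$m_\ell=H^\dagger\big(\bar a[\ell,n]\big)_{L\le n<g_*+L} \tag{3.6}$$

for each pattern of order less than $d$.

These vectors contain all monomial components of $\Phi_d(\rho\pi,x)$. The remaining components are the $\bar a[\ell]$ of order $d$. Let $\Psi$ apply (3.4) and (3.6) to an arbitrary input and copy those remaining components. Set $\Psi=0$ where the denominator in (3.4) vanishes.

The pairs $(\rho,p)$ with $\rho\in[\rho_0,1]$, $p[g]\in[0,1]$ for $2L-1\le g\le J+L$, and (3.5) form a compact set. The argument above shows that $\Psi$ is smooth on a neighborhood of the corresponding compact set of vectors $\bar{\mathbf a}$. This gives uniform constants $C$ and $\delta$. □

In particular, $\Psi(\bar{\mathbf a})$ is the exact input required by Proposition 3.2. For noisy data, let $(\hat w,\hat x)$ be a measurable choice of minimizer of

$$\|\Phi_d(w',x')-\Psi(\mathbf a_y)\|\qquad\text{over } w'\in[0,1]^K,\quad \|x_i'\|\le B.$$

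**Theorem 3.4.** *Assume (3.1). For generic $(\pi,x)$ there is $C$ such that, for all $N$, all $\sigma\ge1$ and all separated $s$ with $M\ge\rho_0N$,*

$$\mathbb E\operatorname{dist}(\hat x,x)^2\le C\,\sigma^{2d}/N.$$

*Proof.* We may assume $N\ge4/\rho_0$, since the error is at most $2B$. On the compact set $w'\in[0,1/\rho_0]^K$, $\|x_i'\|\le B$, Proposition 3.1 gives

$$\operatorname{dist}(x',x)\le C\|\Phi_d(w',x')-\Phi_d(\pi,x)\|.$$

Near the relabelings of $(\pi,x)$ this follows from injectivity of the differential. Away from them, the right side is bounded below.

Apply this inequality to $(\hat w/\rho,\hat x)$. Since $\Phi_d$ is linear in the weights and $(\rho\pi,x)$ is feasible,

$$\operatorname{dist}(\hat x,x)\le \frac{2C}{\rho_0}\,\|\Psi(\mathbf a_y)-\Phi_d(\rho\pi,x)\|.$$

By Proposition 3.3, the error is at most $C'\|\mathbf a_y-\bar{\mathbf a}\|$ when $\|\mathbf a_y-\bar{\mathbf a}\|\le\delta$. The same bound holds otherwise if $C'\ge2B/\delta$. Square it and take expectations. □

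## 4 Lower bound

We use the stationary form of the placement rule in [8], known as random sequential adsorption. Give each integer an independent uniform arrival time in $[0,1]$, and fix a halting time $\tau\in(0,1]$. A site is accepted if it arrives by time $\tau$ and no previously accepted site lies within distance $2L-2$. Let $s^\circ$ be the resulting support, constructed in Appendix B, and put $\rho^\circ=\mathbb Es^\circ[0]$.

Given positive weights with $\kappa=\sum_iw_i\le1$, attach independent marks to all sites. A mark equals $x_i$ with probability $w_i$ and equals zero with probability $1-\kappa$. Form $z$ from the marks at the accepted sites. This is model (2.2) with $\pi=w/\kappa$, where $s$ retains each point of $s^\circ$ with probability $\kappa$. Write $P_{w,x}$ for the law of $y$.

**Theorem 4.1.** *Let $d\ge2$ and $K(L+1)>D_d$. For generic $x$ and any positive weights with $\kappa<1$, there are a smooth curve $(w(u),x(u))$, $|u|\le u_0$, through $(w,x)$ and constants $c,C>0$ such that*

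$$\operatorname{dist}(x(u),x)\ge c|u|,\qquad \operatorname{TV}\big(P_{w(u),x(u)},P_{w,x}\big)\le C|u|\,\frac{\sqrt N}{\sigma^{d+1}} \tag{4.1}$$

*for all $N$ and all $\sigma\ge1$. Consequently, for some $c'>0$, every estimator has error at least $c'\min(1,\sigma^{d+1}/\sqrt N)$ with probability at least $1/4$ at some point of the curve.*

*If $K(L+1)>D_d+1$, then $\kappa=1$ is also allowed, and $\kappa$ can be kept constant along the curve. The bound then holds even if the law of the locations is known.*

The aligned moments of degree $d$ vary along the curve. Their effects cancel only after summing over all locations. The next lemma lets us use this cancellation although the locations are dependent.

**Lemma 4.2.** *For each $t$, on an enlarged probability space, there is a sequence $z^{(t)}$ that has the law of $z$, is independent of $s^\circ[t]$, and agrees with $z$ outside $[t-R_t,t+R_t]$. Here $R_t\ge L$ is an integer random variable such that $\mathbb P(R_t\ge r)\le C_Ae^{-Ar}$ for every $A>0$. The constant $C_A$ depends only on $A$ and $L$.*

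*Proof.* See Appendix B. □

*Proof of Theorem 4.1.*

**The curve.** Let $\tilde\Phi=\Phi_d$, or $\tilde\Phi=(\sum_iw_i,\Phi_d)$ for the last assertion. It has $n<K(L+1)$ components. The rank of its differential does not depend on the positive weights and is maximal for generic $x$. By the constant rank theorem, the fiber through such a point is locally a manifold tangent to the kernel of the differential.

Put $K'=\lfloor n/(L+1)\rfloor+1\le\min(K,n)$. The $K'(L+1)$ columns belonging to the first $K'$ signals and weights are dependent. The $K'$ weight columns are generically independent, because they evaluate $n$ independent polynomials at $K'\le n$ points. Some kernel vector therefore moves a signal.

Take a curve in the fiber tangent to this vector. Generic signals are distinct, so the first inequality in (4.1) holds for small $u_0$. We also take $u_0$ small enough that the weights stay positive with sum at most one.

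Fix $u$. For a smooth function $\psi$ on $\mathbb R^L$, set

$$\Lambda\psi=\frac{d}{du}\sum_iw_i(u)\big(\psi(x_i(u))-\psi(0)\big).$$

This is the derivative of the expectation of $\psi$ under the law of a mark. It annihilates all polynomials of degree less than $d$ and all autocorrelations of order $d$. The constants below are uniform in $u$.

**Gaussian smoothing.** Let $\eta=1/\sigma$ and let $F:\mathbb R^N\to[0,1]$ be measurable. Put $\Gamma(v)=\mathbb EF(v+\xi)$, with $\xi$ standard Gaussian. Then $\Gamma$ is entire and $\mathbb EF(y/\sigma)=\mathbb E\Gamma(\eta z)$. We regard $\Gamma$ as a function on $\mathbb R^{\mathbb Z}$ that depends only on coordinates $0,\dots,N-1$.

For a multi-index $\alpha$, we have $\partial^\alpha\Gamma(v)=\mathbb E[F(v+\xi)\mathrm{He}_\alpha(\xi)]$. Bessel's inequality gives $\sum_\alpha(\partial^\alpha\Gamma(v))^2/\alpha!\le1$. Define $Q_{t,r}\ge0$ by

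$$Q_{t,r}^2=\sum_{\substack{\alpha\ne0\\ \operatorname{supp}\alpha\subset[t-r,t+r]}}\frac{(\partial^\alpha\Gamma(\eta z))^2}{\alpha!}.$$

A nonzero multi-index is counted for at most $2r+1$ values of $t$. With $I=\{-L+1,\dots,N-1\}$, Cauchy–Schwarz yields

$$\sum_{t\in I}(\mathbb EQ_{t,r}^2)^{1/2}\le\sqrt{(N+L)(2r+1)}. \tag{4.2}$$

Suppose that a vector $h$ and a multi-index $\gamma\ne0$ are supported in $[t-r,t+r]$. Taylor expansion, Cauchy–Schwarz and the bound $(\alpha+\gamma)!\le2^{|\alpha|+|\gamma|}\alpha!\,\gamma!$ give

$$|\partial^\gamma\Gamma(\eta z+h)|\le Q_{t,r}\Big(\sum_\alpha\frac{(\alpha+\gamma)!}{\alpha!^2}h^{2\alpha}\Big)^{1/2}\le\big(2^{|\gamma|}\gamma!\big)^{1/2}e^{\|h\|^2}Q_{t,r}. \tag{4.3}$$

**Expansion at one occurrence.** Let $z^{\setminus t}$ be $z$ with the mark at $t$ set to zero, and let $T_t$ denote translation by $t$. Only the marks in $I$ affect $\Gamma$. The product rule gives

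$$\frac d{du}\mathbb E\Gamma(\eta z)=\sum_{t\in I}\mathbb E\Big[s^\circ[t]\;\Lambda\big(v\mapsto\Gamma(\eta z^{\setminus t}+\eta T_tv)\big)\Big].$$

Expand in $v\in\mathbb R^L$ through degree $d$. The functional $\Lambda$ kills the terms of lower degree. The term of degree $d$ contributes $\eta^d\mathcal D_t\Gamma(\eta z^{\setminus t})$, where

$$\mathcal D_t=\sum_{\gamma\in\mathbb N^L,\ |\gamma|=d}\frac{\Lambda(v^\gamma)}{\gamma!}\,\partial^{T_t\gamma}.$$

By (4.3), the remainder and its gradient are $O(\eta^{d+1}Q_{t,L})$ for bounded $v$. Since $\Lambda$ uses only values and gradients at bounded points, its value on the remainder has the same bound. By (4.3) and the mean value theorem, replacing $z^{\setminus t}$ with $z$ in the main term also costs $O(\eta^{d+1}Q_{t,L})$. Hence (4.2) implies

$$\frac d{du}\mathbb E\Gamma(\eta z)=\eta^d\sum_{t\in I}\mathbb E\big[s^\circ[t]\,\mathcal D_t\Gamma(\eta z)\big]+O(\eta^{d+1}\sqrt N). \tag{4.4}$$

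**Cancellation over locations.** In $\sum_{t\in\mathbb Z}\mathcal D_t$, the coefficient of $\partial^\alpha/\alpha!$ is $\Lambda$ applied to the sum of all monomials $v^\gamma$ with $\gamma$ a translate of $\alpha$. This sum is either empty or an autocorrelation of order $d$. So every coefficient vanishes.

Also $\mathcal D_t\Gamma=0$ for $t\notin I$. It follows that $\sum_{t\in I}\mathcal D_t\Gamma=0$, and we may replace $s^\circ[t]$ in (4.4) by $s^\circ[t]-\rho^\circ$. By Lemma 4.2,

$$\mathbb E\big[(s^\circ[t]-\rho^\circ)\mathcal D_t\Gamma(\eta z)\big]=\mathbb E\Big[(s^\circ[t]-\rho^\circ)\big(\mathcal D_t\Gamma(\eta z)-\mathcal D_t\Gamma(\eta z^{(t)})\big)\Big].$$

On the event $R_t=r$, the two arguments differ by $O(\eta)$ in at most $2r+1$ coordinates. The mean value theorem and (4.3) bound the difference of the two values by $C\eta e^{Cr}Q_{t,r}$. The sum in (4.4) is therefore bounded in absolute value by

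$$C\eta\sum_{r\ge L}e^{Cr}\,\sup_t\mathbb P(R_t=r)^{1/2}\sum_{t\in I}(\mathbb EQ_{t,r}^2)^{1/2}\le C'\eta\sqrt N.$$

The last step uses (4.2) and the tail bound in Lemma 4.2.

We have shown that $|\frac d{du}\mathbb EF(y/\sigma)|\le C\eta^{d+1}\sqrt N$, uniformly in $F$. Integrating in $u$ proves (4.1).

Finally, take $u$ to be a small constant multiple of $\min(1,\sigma^{d+1}/\sqrt N)$, so that the total variation is at most $1/2$. The events $\operatorname{dist}(\hat x,x)<c|u|/2$ and $\operatorname{dist}(\hat x,x(u))<c|u|/2$ are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, and one of them is at most $3/4$. □

**Corollary 4.3.** *Let $K\ge2$ and $\rho_0\le1/(4L)$.*

1. *For every $L\ge2$, the sample complexity is $\sigma^6$ if and only if $K\le L$. For $K\ge L+1$, every sufficient length satisfies $N/\sigma^8\to\infty$.*
2. *Let $L\ge9$, and let $d$ be the least integer with $K(L+1)\le D_d$. The sample complexity is $\sigma^{2d}$, except possibly when $D_d-L+1<K(L+1)\le D_d$. In that case, $N/\sigma^{2d}\to\infty$ is necessary and $N/\sigma^{2d+2}\to\infty$ is sufficient.*

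*There is at most one exceptional $K$ for each $d$. There is none if $d=3$ or if $L+1$ is coprime to $(d-1)!$.*

*Proof.* Sufficiency follows from Theorem 3.4 by conditioning on $s$. In the exceptional case, use order $d+1$ and the inequality $D_{d+1}\ge D_d+L$.

For necessity, take $\tau=1$. Every site is then within distance $2L-2$ of an accepted site, so $\rho^\circ\ge1/(4L-3)>\rho_0$. The thinned support is a shift-equivariant function of i.i.d. variables, hence ergodic. Its law is therefore admissible for $\kappa$ near one.

Suppose that $K(L+1)>D_{k-1}$ with $k\ge3$, and that $N/\sigma^{2k}$ stays bounded along a sequence $\sigma\to\infty$. Any generic set is open and dense, so it contains a short piece of a curve from Theorem 4.1, applied at order $k-1$. For a small fixed $u\ne0$, the total variation in (4.1) is at most $1/2$ along the sequence. No estimator is then consistent at both points.

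Apply this with $k=3$, using $K(L+1)>2L$; with $k=4$ when $K\ge L+1$; and with $k=d$ for the second assertion.

The exceptional interval has fewer than $L+1$ integers, so it contains at most one multiple of $L+1$. It contains none when $D_d\equiv-1\pmod{L+1}$. This congruence holds for $d=3$. It also holds when $L+1$ is coprime to $(d-1)!$, since both binomials in (1.1) are then divisible by $L+1$. □

## 5 Conclusion

In the well-separated model with independent labels, the $\sigma^6$ rate of [8] extends to exactly $L$ generic signals. The gain over $L/2$ comes from products of distinct occurrences. For the location models of Section 4, no other statistic extends the range.

Our results keep $K$ and $L$ fixed and do not control the constants, so they do not establish a practical advantage at a given noise level. We have not settled the exceptional values in Corollary 4.3, or the higher exponents for $L\le8$. It also remains open whether an efficient algorithm can reach $K$ proportional to $L$.

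## References

[1] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *IEEE Transactions on Information Theory*, 65(6):3565–3584, 2019.

[2] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. *arXiv:2510.17775*, 2025.

[3] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4:201–222, 1995.

[4] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

[5] A. Balanov, T. Bendory, and D. Edidin. Sample complexity of weak-signal latent-variable models. *arXiv:2610.24770*, 2026.

[6] A. Balanov, S. Kreymer, and T. Bendory. A note on the sample complexity of multi-target detection. *arXiv:2501.11980*, 2025.

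[7] A. S. Bandeira, P. Rigollet, and J. Weed. Optimal rates of estimation for multi-reference alignment. *arXiv:1702.08546*, 2017.

[8] T. Bendory. Estimation below the detection limit. Manuscript, March 2018.

[9] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer. Multi-target detection with application to cryo-electron microscopy. *Inverse Problems*, 35(10):104003, 2019.

[10] M. C. Brambilla and G. Ottaviani. On the Alexander–Hirschowitz theorem. *Journal of Pure and Applied Algebra*, 212:1229–1251, 2008.

[11] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33:1018–1037, 2012.

[12] L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *arXiv:1504.00547*, 2015.

[13] M. Kotlarchyk and S.-H. Chen. Analysis of small angle neutron scattering spectra from polydisperse interacting colloids. *Journal of Chemical Physics*, 79:2461–2469, 1983.

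[14] T.-Y. Lan, T. Bendory, N. Boumal, and A. Singer. Multi-target detection with an arbitrary spacing distribution. *IEEE Transactions on Signal Processing*, 68:1589–1601, 2020.

[15] M. D. Penrose. Random parking, sequential adsorption, and the jamming limit. *Communications in Mathematical Physics*, 218:153–176, 2001.

## A Proof of Proposition 3.1

We work over $\mathbb C$. Symbols introduced here are local to this appendix.

A polynomial is *singular* at a point if its value and gradient vanish there. For a space $V$ of polynomials on $\mathbb C^L$ and a tuple $x=(x_1,\dots,x_K)$, let $V(x)$ consist of the members singular at every $x_i$. Call the tuple *rigid* if

- **(a)** $V(x)$ has codimension $K(L+1)$ in $V$;
- **(b)** for each $i$, the Hessians $\nabla^2f(x_i)$, $f\in V(x)$, have no common nonzero null vector.

Condition (a) is a maximal rank condition. Where it holds, Cramer's rule gives local rational bases of $V(x)$, and (b) at a given index is another maximal rank condition. Thus (a), together with (b) at that index, is Zariski open jointly in the tuple and a basis of $V$.

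By symmetry, one example satisfying (a), and (b) at one index, shows that generic tuples are rigid. Subtuples of rigid tuples are rigid, so it suffices to treat the largest $K$ allowed by (3.1).

Let $V_d$ be the span of the components of $\phi_d$. We first show that generic rigidity for $V_d$ implies the proposition. This is a form of the contact locus criterion of [11, 12].

### A.1 Rigidity implies uniqueness

Write $\theta=(w,x)$, $\Phi=\Phi_d$ and $\phi=\phi_d$. Let $\Omega$ be the dense Zariski open set on which $x$ is rigid and all weights are nonzero. There, (a) says that the vectors $\phi(x_i)$ and $\partial_k\phi(x_i)$ are independent. Hence the $x_i$ are distinct and nonzero, and $d\Phi$ is injective. The annihilator of the image of $d\Phi$ is $V_d(x)$.

The Zariski closure $Y$ of the image of $\Phi$ is irreducible of dimension $K(L+1)$. Let $Y_0$ be the union of its singular locus and the closure of $\Phi(\Omega^c)$. It has smaller dimension. The nonempty open set $\Phi^{-1}(Y\setminus Y_0)$ is invariant under nonzero rescaling of $w$, so it contains generic real $(\pi,x)$.

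Take $\theta$ in this set, and suppose that $\Phi(\theta')=\Phi(\theta)$. Both points lie in $\Omega$, and $\Phi$ is a local biholomorphism onto $Y$ at each. We obtain a local biholomorphism $\theta\mapsto\theta'(\theta)$ that preserves $\Phi$. Comparing tangent spaces gives $V_d(x')=V_d(x)$.

Fix $x$ and $f\in V_d(x)$. Then $\nabla f(x_j')=0$ as $w$ varies. Differentiating in $w$ and using (b) gives $\partial x'/\partial w=0$. Consequently, $\partial x'/\partial x$ is invertible.

Differentiating $\Phi(\theta)=\Phi(\theta')$ in $w_1$ now gives

$$\phi(x_1)=\sum_jc_j\phi(x_j'),\qquad c_j=\partial w_j'/\partial w_1.$$

Differentiate this identity in $x_i$ for $i\ge2$. By (a) at $x'$, we get $c_j\,\partial x_j'/\partial x_i=0$. If two of the $c_j$ were nonzero, $2L$ rows of the invertible matrix $\partial x'/\partial x$ would be supported on $L$ columns. Hence $\phi(x_1)=c_j\phi(x_j')$ for one $j$.

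The monomials of degrees one and two force $c_j=1$ and $x_1=x_j'$. The same argument applies to every $x_i$, so the signals agree up to order. The weights then agree by (a).

### A.2 A degeneration

For $t\ne0$, the substitution $x[i]\mapsto t^ix[i]$ takes an autocorrelation of order $d$ to a nonzero multiple of

$$\sum_it^{di}\prod_jx[i+\ell_j].$$

It preserves the span of the monomials of lower degree. As $t\to0$, the displayed polynomial tends to $x[0]x[\ell_1]\cdots x[\ell_{d-1}]$.

Write $u=x[0]$ and $v=(x[1],\dots,x[L-1])$. The limiting space, still of dimension $D_d$, is

$$V^0=\{f_0(v)+u\,g(u,v):\ \deg f_0\le d-1,\ f_0(0)=0,\ \deg g\le d-1\}.$$

Rigidity is open and is preserved by linear changes of coordinates. It therefore suffices to prove generic rigidity for $V^0$.

### A.3 Order three

Take $K=L$. Choose a basis $x_1,\dots,x_L$ whose first entries $t_1,\dots,t_L$ are distinct and nonzero. In the coordinates $x=\sum_i\lambda_ix_i$, the points are the standard vectors $e_i$, and $u=\sum_it_i\lambda_i$.

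For $i\ne j$, the polynomial $\lambda_i\lambda_j(u-t_j)\in V^0$ is singular at every $e_k$ with $k\ne i$. At $e_i$ it has value zero and gradient $(t_i-t_j)e_j$. These polynomials adjust each derivative $\partial_jf(e_i)$, $j\ne i$, separately.

For the remaining data $(f(e_k),\partial_kf(e_k))$, the polynomials $\lambda_i$ and $\lambda_i^2$ give $\delta_{ik}(1,1)$ and $\delta_{ik}(1,2)$. This proves (a).

Put $h=1-\sum_i\lambda_i$ and $g_j=\lambda_j(u-t_j)$. Both vanish at all the $e_i$, so $hg_j\in V^0(x)$. At $e_1$, the gradients of the $g_j$ are $(t_1,\dots,t_L)$ for $j=1$ and $(t_1-t_j)e_j$ for $j\ge2$. They form a basis.

The Hessians at $e_1$ therefore include $\nabla h\,b^{\mathsf T}+b\,\nabla h^{\mathsf T}$ for every $b\in\mathbb C^L$. Let $\nu$ be a common null vector. Taking $b=\nabla h$ gives $\nabla h^{\mathsf T}\nu=0$. Then $b^{\mathsf T}\nu=0$ for every $b$, so $\nu=0$. This proves (b) at $e_1$.

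### A.4 Higher orders

We use the Alexander–Hirschowitz theorem [3] in the following form.

> For $n\ge5$ and $e\ge3$, singularity at $r$ generic points of $\mathbb C^n$ imposes exactly $\min\{r(n+1),\binom{n+e}{e}\}$ independent conditions on polynomials of degree at most $e$.

The specialization below follows their differential Horace method; see [10].

Let $e=d-1\ge3$ and $L\ge9$. Set

$$T=\binom{L-1+e}{e},\qquad R=\binom{L+e}{e},\qquad R'=R-T=\binom{L+e-1}{e-1},$$

so that $D_d=R+T-1$. For the largest allowed $K$, the surplus $\Delta=D_d-K(L+1)$ lies in $[L-1,2L-1]$. Write $T-1=bL+c$ with $0\le c<L$, and put $a=K-b-c$. Then

$$a(L+1)+cL+b=R-\Delta. \tag{A.1}$$

Since $T\ge\binom{L+2}3>2L^2$, we have $b\ge2L$ and $T-b\ge2L(L-1)$. Also $cL+\Delta\le L^2+L-1$ and $R'\ge\binom{L+2}2\ge5L$. Hence (A.1) gives

$$(a+c+1)(L+1)\le R,\qquad a(L+1)\ge R'+L^2-3L+1\ge\max\{R',(L+1)^2\}. \tag{A.2}$$

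Let $\mathcal H=\{u=0\}$. We choose points $P_1,\dots,P_a$ off $\mathcal H$, and points $Q_1,\dots,Q_c,S_1,\dots,S_b$ on $\mathcal H$, with the two properties below. Both are Zariski open, so it suffices to obtain each separately.

**(I)** *A polynomial on $\mathcal H$ of degree at most $e$ is zero if it is singular at all $S_j$ and vanishes at the origin and at all $Q_j$.*

By the theorem in dimension $L-1$, generic $S_j$ leave a space of dimension $T-bL=c+1$. Vanishing at $c+1$ further generic points leaves only zero. Translate one of those points to the origin.

**(II)** *The following functionals on polynomials $g$ of degree at most $e$ on $\mathbb C^L$ are independent:*

- *the value and gradient at each $P_j$;*
- *the value and $\nabla_v g$ at each $Q_j$ and at $S_1$;*
- *the values at $S_2,\dots,S_b$.*

Start with $a+c+1$ generic points $P_j,Q_j,S_1$ in $\mathbb C^L$. By (A.2) and the theorem, their values and full gradients are independent. Since $c+1\le L$, some affine hyperplane contains the $Q_j$ and $S_1$ and misses the $P_j$. Move it to $\mathcal H$ by an affine change of coordinates. The first two groups of functionals then cut out a space $W$ of dimension $\Delta+b-L\ge b-1$.

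If $g\in W$ vanishes on $\mathcal H$, then $g/u$ has degree at most $e-1$ and is singular at all $P_j$. For $e\ge4$, it is zero by (A.2) and the theorem. For $e=3$, its gradient is affine and vanishes at $a\ge L+1$ generic points, so again it is zero. We can thus choose $S_2,\dots,S_b\in\mathcal H$ successively, each lowering the dimension by one. This proves (II).

Now move each $Q_j$ to the point $Q_j^t$ with the same $v$-coordinate and with $u=t\ne0$. Parametrize $V^0$ by $f=tf_0+ug$. Singularity at the $K$ points is equivalent to the following $K(L+1)$ linear equations in $(f_0,g)$:

$$\begin{aligned}
&tf_0+ug=0,\quad \nabla(tf_0+ug)=0 &&\text{at each }P_j,\\
&f_0=0,\quad \nabla_vf_0=0,\quad g=0 &&\text{at each }S_j,\\
&f_0+g=0,\quad \nabla_v(f_0+g)=0,\quad g+t\,\partial_ug=0 &&\text{at each }Q_j^t.
\end{aligned}$$

The coefficients are polynomial in $t$, so we may set $t=0$. The last line then gives $f_0(Q_j)=0$, and (I) forces $f_0=0$. By (II) and (A.1), the remaining equations impose $R-\Delta$ independent conditions on $g$. The kernel has dimension $\Delta$, so the system has full row rank at $t=0$.

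By (II), $\nabla_vg(S_1)$ takes every value in $\mathbb C^{L-1}$ on this kernel. The Hessian of $ug$ at $S_1$ is

$$\begin{pmatrix}2\partial_ug&\nabla_vg^{\mathsf T}\\ \nabla_vg&0\end{pmatrix}.$$

A common null vector has zero $u$-component by the lower rows, and then zero $v$-component by the first row.

Full row rank persists for small $t$. The kernel, and the Hessians of $tf_0+ug$ on it, vary continuously. Thus (a), and (b) at $S_1$, hold for small $t\ne0$. This completes the proof. □

## B Proof of Lemma 4.2

We use the standard construction by decreasing chains; see [15]. Let $U_n$ be the arrival times and put $b=2L-2$. A *chain from $n$* is a sequence of sites starting at $n$, with steps of length at most $b$ and strictly decreasing arrival times.

The probability that there is a chain of $k$ steps from $n$ is at most $(2b)^k/(k+1)!$. Almost surely, the chains from each site therefore have bounded length. The acceptance rule then defines $s^\circ$ by a finite recursion at each site.

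Let $r_n$ be $b$ plus the greatest distance from $n$ reached by a chain from $n$. Its tail decays faster than any exponential. The event $\{r_n\le r\}$ depends only on the times in $[n-r,n+r]$. Indeed, it is empty for $r<b$. For $r\ge b$, a chain that leaves $[n-r+b,n+r-b]$ first does so inside $[n-r,n+r]$. Likewise, changing times outside $[n-r_n,n+r_n]$ changes neither the chains from $n$ nor $s^\circ[n]$.

Fix $t$, and obtain $U'$ by replacing the times in $[t-r_t,t+r_t]$ with fresh independent uniform variables. For $j\in\{0,1\}$, the event $\{r_t=r,\ s^\circ[t]=j\}$ depends only on the times in $[t-r,t+r]$. Conditionally on this event, $U'$ is therefore i.i.d. uniform. Thus $U'$ has the law of $U$ and is independent of $s^\circ[t]$.

Construct $z^{(t)}$ from $U'$ and the original marks. It has the law of $z$ and is independent of $s^\circ[t]$.

The two supports can differ at $n$ only if $|n-t|\le r_n+r_t$. The probability that they differ at some site at distance at least $r$ from $t$ is therefore at most

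$$\mathbb P(r_t\ge r/2)+\sum_{|n-t|\ge r}\mathbb P\big(r_n\ge|n-t|/2\big).$$

This decays faster than any exponential in $r$. Let $R_t$ be $L$ plus the greatest distance from $t$ at which the supports differ, with $R_t=L$ if they agree. □
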